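# Repeated Passage from Jumps to Residual Masses, and the Small Jumps of the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Listing the jumps of a random discrete distribution in their order of appearance turns them into a sequence of residual masses. For the Dirichlet process, the small jumps and the small residual masses follow the same scale invariant Poisson law. We study the iterates of this operation, and of its left inverse, the spacing map, on doubly infinite configurations. From any scale invariant start with an $N\ln N$ moment, every limit point of the iterates of the first operation is a mixture of these Poisson laws. The spacing map is exact under each Poisson law, so its iterates converge in total variation from every absolutely continuous start. Finally, suppose the start is close in relative entropy to a Poisson process whose parameter varies slowly. Then, under either operation, the parameter obeys an explicit conservation law as long as the solution is smooth.

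**Keywords:** Dirichlet Process, Order of Appearance, Spacings, Relative Entropy, Hydrodynamic Limit.

**A.M.S.** Primary 60G57. Secondary 60G55, 60K35, 37A25.

## 1. Introduction.

Rolin (1993) contrasts two descriptions of a Dirichlet process of total mass $\alpha$. Ferguson (1973) lists the jumps by size. Rolin lists them as a sample reveals them, and finds that the mass not yet revealed is a product of independent factors. Near zero, Ferguson's jumps and Rolin's residual masses both follow the Poisson law $\Pi_\alpha$ of intensity $\alpha\,dx/x$. This law is therefore preserved by the random operation $K$ which puts jumps in their order of appearance and returns the residual masses. It is also preserved by the deterministic operation $\Delta$ which returns the spacings.

In this paper we show that $K$ also creates this structure where it was absent, and we describe how the parameter moves. The tool is the association, noticed by Rolin, between the size of a jump and the time at which it is first observed. There are three main results.

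1. Let $Y$ be scale invariant, and let its number $N$ of points in $[1,e)$ satisfy $E[N\ln^+N]<\infty$. Then every limit point of $K^mY$ is a mixture of the laws $\Pi_\alpha$ (Proposition 3.6). No independence or smoothness is assumed.
2. The map $\Delta$ is exact under $\Pi_\alpha$. From any law absolutely continuous with respect to $\Pi_\alpha$, the iterates of $\Delta$ converge to $\Pi_\alpha$ in total variation, and those of $K$ converge setwise (Proposition 3.9).
3. Let the parameter of a Poisson start vary slowly and be constant outside a bounded range. Then it evolves by a conservation law with flux $\alpha\{\psi(1+\alpha)+\gamma\}$, as long as the solution is smooth (Proposition 4.2). Here $\psi$ is the digamma function and $\gamma$ is Euler's constant.

In the first result we bound the mixing distribution, but we do not prove that it is unique, or that it is degenerate when $Y$ is ergodic. The third result says nothing after shocks form.

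## 2. Jumps, Residual Masses and Spacings.

Let $F\sim\mathcal Di(\alpha\mu)$ with $\mu$ diffuse. Its jumps are the points of a Poisson process of intensity $\alpha x^{-1}e^{-x}dx$, divided by their sum, and this sum is independent of $F$ (Ferguson (1973)). Let $G_1,G_2,\dots$ be the jumps in their order of appearance. By Proposition 3.14 of Rolin (1993) (see also McCloskey (1965) and Sethuraman (1994)),

$$\sum_{j>k}G_j=\prod_{j\le k}(1-U_j),\qquad U_j\ \text{i.i.d. } B(1,\alpha). \tag{2.1}$$

Since $-\ln(1-U_j)$ is exponential with rate $\alpha$, these residual masses form a Poisson process of intensity $\alpha\,dx/x$ on $(0,1)$. To look at small jumps we remove the upper bound.

**Definition:** A *configuration* is a locally finite multiset of $(0,\infty)$. A random configuration $X$ is *invariant* if $cX\sim X$ for all $c>0$. Its *rate* is $E[N]$, where $N$ is its number of points in $[1,e)$. For a random variable $A\ge0$, $\Pi_A$ is the law of a configuration which, given $A$, is Poisson with intensity $A\,dx/x$. ∎

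Convergence in distribution refers to the vague topology. A nonempty invariant configuration accumulates at $0$ and at $\infty$. All the operations below fix the empty configuration.

If observations arrive at the events of a unit Poisson process, a jump of size $x$ is first seen after an exponential time of rate $x$. For $Y=\{x_k\}$ we therefore take independent standard exponential variables $W_k$, set $t_k=W_k/x_k$, and define

$$\mathcal CY=\{t_k\},\qquad KY=\Big\{\sum_{j:\,t_j\ge t_k}x_j\Big\}. \tag{2.2}$$

We call the $t_k$ *clocks*. For $X=\{\cdots<t_{-1}<t_0<t_1<\cdots\}$, let

$$\Delta X=\{t_k-t_{k-1}\}. \tag{2.3}$$

Then $\Delta KY=Y$.

That $\Delta$ preserves $\Pi_\alpha$ is the scale invariant spacing lemma of Arratia (1998) and Arratia, Barbour and Tavaré (2006). Their proof uses the construction (2.2). Other proofs and related symmetries are in Gnedin (2008) and Pitman and You (2022), who also give a converse among ranges of self-similar additive processes. Kurtz asked which processes have the law of their own spacings (Arratia (1998), Problem 21.2). We know of no published limit theorem for the iterates on doubly infinite configurations. With finitely many points, $\Delta$ is the Poincaré algorithm studied by Daniels (1962), which Nogueira (1995) proved to be non-ergodic for three points.

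The characterizations of stick-breaking laws by Pitman (1996), Gnedin, Haulk and Pitman (2010) and Gil-Leyva et al. (2026) assume an independence or Markov property. Closer in spirit to our results are Arguin (2007), on another dynamics for Poisson–Dirichlet laws, and Mountford and Prabhakar (1995), on queues in tandem.

The main idea is to follow jumps and clocks together. Given the jumps, the products $x_kt_k$ are always standard exponential. For the Dirichlet process, Rolin's Proposition 3.17 states that $G_k$, given its index of discovery $I_k$, is $B(1,\alpha+I_k-1)$. So for small jumps the products are also standard exponential given the clocks. We will show that iteration forces this second property, and that the two properties together force a Poisson mixture.

## 3. Properties of the Pairs of Jumps and Clocks.

Dilations act on pairs by $(x,t)\mapsto(cx,t/c)$. We regard a family $\xi=\{(x_k,t_k)\}$ as a point process with *locations* $\ln t_k$ and *marks* $x_kt_k$.

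**Assumption:** In this section, unless otherwise stated, random configurations and families of pairs are invariant and have finite rate.

We use the mass transport principle: when weights are moved in a way that commutes with dilations, the mean weight per unit of logarithmic length is unchanged. In particular $\mathcal C$, $K$ and $\Delta$ preserve the rate.

A *system* is a family of pairs with distinct $t_k$, indexed increasingly, for which

$$\mathcal E(\xi)=E\sum_{1\le t_k<e}x_kt_k$$

is finite. With $L(s)=\sum_{t_j>s}x_j$, invariance gives

$$E[L(s)]=\mathcal E(\xi)/s. \tag{3.1}$$

Put $L_k=\sum_{j\ge k}x_j$ and $w_k=t_k-t_{k-1}$, and define

$$T\xi=\{(L_k,w_k)\},\qquad S\xi=\{(t_k,x_k)\}. \tag{3.2}$$

Since $L_kw_k=\int_{t_{k-1}}^{t_k}L(s)\,ds$, mass transport gives

$$\mathcal E(T\xi)=\int_1^eE[L(s)]\,ds=\mathcal E(\xi). \tag{3.3}$$

Thus $T\xi$ is a system whenever the $w_k$ are distinct. Pairing a subtractive algorithm with its transpose, as in (3.2), is familiar in finite dimension (Arnoux and Nogueira (1993)).

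### 3.1. Distribution of the Transformed Pairs.

We call a system *$x$-exponential* if its marks are i.i.d. standard exponential given $\{x_k\}$. We call it *$t$-exponential* if this holds given $\{t_k\}$. The Poisson law $Q_\alpha$ of intensity $\alpha e^{-xt}dx\,dt$ has both properties, and both its projections are $\Pi_\alpha$. The following proposition collects known facts in the form we need.

**Proposition 3.1.**

(i) If $\xi$ is $x$-exponential with $\{x_k\}=Y$, then $T\xi$ is $x$-exponential and $\{L_k\}=KY$.

(ii) $T$ preserves $Q_\alpha$.

(iii) $STST\xi=\xi$. ∎

**Proof:** Fix $s>0$. Condition on $Y$, on the clocks that ring before $s$, and on the order in which the others ring. The surviving jumps are summable. By lack of memory, the waiting times between their successive rings are independent exponentials with rates $L_k$. The conditioning determines $KY$, so letting $s\to0$ gives (i).

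Under $Q_\alpha$, the jumps surviving at time $s$ are Poisson with intensity $\alpha x^{-1}e^{-sx}dx$. By Ferguson's representation and (2.1), given $L(s)$, the points of $KY$ in $(0,L(s))$ are Poisson with intensity $\alpha\,dx/x$. As $s\to0$ we have $L(s)\to\infty$, so $KY\sim\Pi_\alpha$. With (i), this proves (ii).

Finally, $\sum_{j:L_j\ge L_k}w_j=t_k$ and $L_k-L_{k+1}=x_k$, which is (iii). ∎

### 3.2. Behaviour of the Entropy.

Write $D(\cdot\|\cdot)$ for relative entropy. We use the inequality

$$E_\nu[f]\le D(\nu\|\nu')+\ln E_{\nu'}[e^f]. \tag{3.4}$$

We allow conditioning on a $\sigma$-field $\mathcal G$ that is preserved by a measure preserving action of the dilations, under which the configurations are equivariant. New exponential variables are taken independent of $\mathcal G$. When $\mathcal G$ is not written, it is trivial.

Let $D_\ell(\xi|\mathcal G)$ be the expected relative entropy, with respect to $Q_1$, of the conditional law of the part of $\xi$ located in $(0,\ell)$. Disjoint windows are independent under $Q_1$, so $D_\ell$ is superadditive, and we set

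$$h(\xi|\mathcal G)=\lim_\ell \ell^{-1}D_\ell(\xi|\mathcal G)=\sup_\ell \ell^{-1}D_\ell(\xi|\mathcal G).$$

For a configuration $X$, define $h(X|\mathcal G)$ in the same way with reference $\Pi_1$, and $h_\alpha(X)$ with reference $\Pi_\alpha$. The difference $h_\alpha(X)-h(X)$ depends only on $\alpha$ and the rate. We need the following standard facts (see Georgii and Zessin (1993) for specific entropy).

(a) $D_\ell$ is lower semicontinuous under convergence in distribution on the window. Conditionally, it is lower semicontinuous under convergence in probability, because it is a supremum over finite partitions in $\mathcal G$.

(b) If $h(X)<\infty$, then $X$ has no multiple points. By (3.4), $E[N\ln^+N]\le C\{1+h(X)\}$.

(c) $h_\alpha(\Pi_A)=E[A\ln(A/\alpha)-A+\alpha]$.

For $X=\{t_k\}$, the chain rule gives $D_\ell(\xi|\mathcal G)=D_\ell(X|\mathcal G)+d_\ell(\xi|\mathcal G)$. Here $d_\ell$ is the expected relative entropy of the marks in the window, given their locations and $\mathcal G$, with respect to i.i.d. standard exponentials. This reference is a product, and further conditioning increases expected relative entropy. So $d_\ell$ is also superadditive, and for $h(X|\mathcal G)<\infty$,

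$$d_\ell(\xi|\mathcal G)\le\ell\,\{h(\xi|\mathcal G)-h(X|\mathcal G)\}. \tag{3.5}$$

The use of specific entropy as a Lyapunov function goes back to Holley (1971).

**Proposition 3.2.** For every system, $h(T\xi|\mathcal G)\le h(\xi|\mathcal G)$. ∎

**Proof:** Assume the right side is finite. Let $\eta\sim Q_1$ be independent of $\xi$ and $\mathcal G$. Let $\xi^{a,b}$ agree with $\xi$ at locations in $(-a,b)$ and with $\eta$ elsewhere.

The expected conditional relative entropy of the whole of $\xi^{0,n\ell}$ is $D_{n\ell}(\xi|\mathcal G)$. Since $T$ preserves $Q_1$, applying $T$ does not increase it. Superadditivity over $n$ windows, and invariance, give

$$\sum_{j=0}^{n-1}D_\ell\big(T\xi^{j\ell,(n-j)\ell}\,\big|\,\mathcal G\big)\le D_{n\ell}(\xi|\mathcal G). \tag{3.6}$$

We claim that $T\xi^{a,b}\to T\xi$ in probability on the window $(0,\ell)$ as $a,b\to\infty$. Both $\xi$ and $\eta$ have finitely many spacings in $(1,e^\ell)$. For large $a$ and $b$, all those of $\xi$ are kept and all those of $\eta$ are removed.

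The new spacing at the lower junction tends to $0$ when $\xi$ is nonempty. The new spacing at the upper junction, which is the only new one when $\xi$ is empty, exceeds the distance from $e^b$ to the next clock of $\eta$. It therefore tends to infinity in probability. Each retained $L_k$ changes by at most $L_\xi(e^b)+L_\eta(e^b)$, which tends to $0$. This proves the claim.

Dividing (3.6) by $n$ and using (a), we obtain $D_\ell(T\xi|\mathcal G)\le\ell\,h(\xi|\mathcal G)$. ∎

**Corollary 3.3.** Let $h(X|\mathcal G)<\infty$, and let $\xi$ be the $t$-exponential system obtained by giving new marks to $\{t_k\}=X$.

(i) The sequence $h(\Delta^mX|\mathcal G)$ is nonincreasing, and

$$d_\ell(T^m\xi|\mathcal G)\le\ell\,\{h(X|\mathcal G)-h(\Delta^mX|\mathcal G)\}. \tag{3.7}$$

(ii) If $h(\Delta X|\mathcal G)=h(X|\mathcal G)$, then the law of $X$ given $\Delta X$ and $\mathcal G$ is that of $K\Delta X$. ∎

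**Proof:** We have $h(\xi|\mathcal G)=h(X|\mathcal G)$. By induction,

$$h(\Delta^mX|\mathcal G)\le h(T^m\xi|\mathcal G)\le h(X|\mathcal G),$$

and $T^m\xi$ is a system by (b). Now (3.5) gives (3.7). Restarting from $\Delta^mX$ gives the monotonicity.

In case (ii), $d_\ell(T\xi|\mathcal G)=0$ for every $\ell$. Hence, given $\mathcal G$, the system $ST\xi$ is $x$-exponential with jumps $\Delta X$. By Proposition 3.1 (iii), its residual masses are the points of $X$. ∎

The jumps may have infinite entropy. The next proposition shows that their clocks do not.

**Proposition 3.4.** If $Y$ has rate $\alpha>0$ and $E[N\ln^+N]<\infty$, then

$$h_\alpha(\mathcal CY\,|\,Y)\le E\big[L(1)\ln(L(1)/\alpha)\big]<\infty. \tag{3.8}$$

∎

**Proof:** Given $Y$ and the identities of the jumps already seen, the process $\{\ln t_k\}$ has intensity $\lambda(u)=e^uL(e^u-)$. The relative entropy of a counting process on an interval is at most $E\int\{\lambda\ln(\lambda/\alpha)-\lambda+\alpha\}\,du$. Indeed equality holds for the intensity in its own filtration, and Jensen's inequality covers a larger filtration. Since $\lambda(u)\sim L(1)$ and $E[L(1)]=\alpha$, the first inequality follows.

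Split $L(1)$ according to the interval $[e^j,e^{j+1})$ containing the jump. Apply the convexity of $y\ln(1+y)$ with probability weights $\pi_j$ proportional to $e^{-|j|}$. This gives

$$E\big[L(1)\ln(1+L(1))\big]\le\sum_{j\in\mathbb Z}e^{j+1}\exp(-e^j)\,E\big[N\ln(1+e^{j+1}N/\pi_j)\big]<\infty.$$

∎

### 3.3. Two Families of Jumps with the Same Clocks.

Consider an invariant family of triples $(x_k,z_k,t_k)$, with locations $\ln t_k$ and marks $(x_kt_k,z_kt_k)\in(0,\infty)^2$. Convergence of such families means weak convergence of their restrictions to each bounded interval of locations. For $c>1$, with sums over $1<t_j<c$, put

$$\Gamma_c=\Big(\sum x_j\sum z_j\Big)^{1/2}-\sum(x_jz_j)^{1/2},\qquad \delta=\sup_cE[\Gamma_c].$$

**Proposition 3.5.**

(i) Suppose that $\{(x_k,t_k)\}$, $\{(z_k,t_k)\}$ and all their images under $T^m$ are systems. Let $\delta_m$ be the value of $\delta$ after $m$ steps. Then $\sum_m\delta_m<\infty$.

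(ii) If families of triples with $\delta\to0$ converge in distribution, then the limit satisfies $z_k=Rx_k$ for all $k$, where $R>0$ is a random variable unchanged by dilations. ∎

**Proof:** At step $m$, let $L^*$ denote the residual masses of $z$, and put

$$B_m=\mathcal E\big(\{((x_kz_k)^{1/2},t_k)\}\big)=E\sum_{t_j>1}(x_jz_j)^{1/2}.$$

By Cauchy–Schwarz and (3.3), $B_m$ is bounded in $m$. Also

$$(L_kL_k^*)^{1/2}w_k=\int_{t_{k-1}}^{t_k}\{L(s)L^*(s)\}^{1/2}ds,$$

so the argument for (3.3) gives $B_{m+1}=E[\{L(1)L^*(1)\}^{1/2}]$. The function $(ab)^{1/2}$ is superadditive. Hence $0\le E[\Gamma_c]\le B_{m+1}-B_m$ for every $c$, which proves (i).

In (ii), the limit is invariant and so has no point at a fixed location. By Fatou's lemma, $\Gamma_c=0$ a.s. This is the equality case of Cauchy–Schwarz, so $z_j/x_j$ is constant on $1<t_j<c$. By invariance it is constant on all of $(0,\infty)$. ∎

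### 3.4. Asymptotic Behaviour of the Residual Masses.

We can now prove the first main result.

**Proposition 3.6.** Let $Y$ be invariant, with rate $\alpha>0$ and $E[N\ln^+N]<\infty$. The sequence $K^mY$ is tight, and each of its limit points is a law $\Pi_A$ with

$$E[A]=\alpha,\qquad E[A\ln(A/\alpha)]\le E\big[L(1)\ln(L(1)/\alpha)\big], \tag{3.9}$$

where $L(1)$ is computed from $Y$. ∎

**Proof:** Tightness holds because the rate is constant. Let $(x^0,t^0)$ be $x$-exponential with jumps $Y$, and let $(x^m,t^m)$ be its image under $T^m$. By Proposition 3.1, this image is $x$-exponential and $x^m\sim K^mY$. By Proposition 3.4 and Corollary 3.3, $h_m=h(t^m)$ decreases to a finite limit $h_\infty$.

Fix a sequence $m_i\to\infty$. For each $r$, attach new variables $z_k=W_k/t_k^r$ to the clocks at step $r$, and let them evolve by $T$ together with $x$. For fixed $r$, Proposition 3.5 gives $\delta\to0$ as the number of steps grows. We may therefore choose $r_i\to\infty$, with $r_i\le m_i$, so slowly that the triples started at step $r_i$ and observed at step $m_i$ have $\delta\to0$.

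By (3.7), their $(z,t)$ parts satisfy $d_\ell\le\ell(h_{r_i}-h_\infty)\to0$. By Pinsker's inequality, on each window these parts are within $o(1)$ in total variation of a $t$-exponential system.

By mass transport, the mean number of points per unit length with $|\ln(x_kt_k)|>M$ is $\alpha P[|\ln W_1|>M]$ at every step. So the triples are tight, and we pass to a convergent subsequence. The same bound shows that the $(x,t)$ parts also converge when they are located by $x$. Independent marking is preserved under convergence in distribution. Hence the limit has three properties:

- $(x,t)$ is $x$-exponential, and $Y^*=\{x_k\}$ is the limit of $K^{m_i}Y$;
- $(z,t)$ is $t$-exponential;
- $z_k=Rx_k$ for all $k$.

The first two give $\{z_k\}\sim\mathcal C\mathcal CY^*$. Since $R$ is unchanged by dilations, $Y^*$ remains invariant given $R$. So the third gives $\{z_k\}\sim Y^*$. Therefore

$$Y^*\sim\{x_kW'_k/W_k\}, \tag{3.10}$$

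with independent standard exponential variables $W_k,W'_k$.

Thus the stationary process $\{u_k\}=\ln Y^*$ is preserved by independent displacements with the logistic density. Such a process is mixed Poisson, by the classical argument of Dobrushin (1956), which we recall. Let $g_n$ be the $n$-fold convolution of that density. Let $0\le f<1$ be continuous with compact support. Iterating (3.10) gives

$$E\prod_k\{1-f(u_k)\}=E\prod_k\{1-g_n*f(u_k)\}.$$

Here $\sup g_n*f\to0$, and $g_n$ is asymptotically translation invariant in $L_1$. By the mean ergodic theorem, $\sum_kg_n*f(u_k)\to A\int f$ in $L_1$, where $A$ is the asymptotic density of $\{u_k\}$. The right side therefore tends to $E[\exp(-A\int f)]$, so $Y^*\sim\Pi_A$.

The clocks $t^{m_i}$ then converge to $\mathcal CY^*\sim\Pi_A$. Their counts are uniformly integrable by (b), so $E[A]=\alpha$. The inequality in (3.9) follows from (a), (c), Corollary 3.3 and (3.8). ∎

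The start may be a geometric sequence with a uniform logarithmic phase. Such a configuration is its own image under $\Delta$ in distribution, so $\Delta$ alone has no such attracting property.

The following consequence will be needed in Section 4.

**Corollary 3.7.** An invariant configuration $X$ has a law $\Pi_A$ in each of the following cases:

(i) $KX\sim X$ and $E[N\ln^+N]<\infty$;

(ii) $\Delta X\sim X$ and $h(X)<\infty$. ∎

**Proof:** Case (i) is immediate from Proposition 3.6. In case (ii), Corollary 3.3 (ii) gives $X\sim K\Delta X\sim KX$, and (b) supplies the moment. ∎

For random probability measures, this gives the following converse to the coincidence noted in Section 1.

**Corollary 3.8.** Let $G_k$ be the jumps, in order of appearance, of a purely atomic random probability measure, and let $L_k=\sum_{j\ge k}G_j$. Suppose that the mean number of jumps in $[e^{-j-1},e^{-j})$ is bounded in $j$. Let $S_n$ be independent and uniform on $[0,n]$, and suppose that $e^{S_n}\{G_k\}$ converges in distribution to $Y$, with $E[N\ln^+N]<\infty$.

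Then $e^{S_n}\{L_k\}$ converges to the same limit if and only if $Y$ has a law $\Pi_A$. ∎

**Proof:** The limit $Y$ is invariant, so it is enough to show that $e^{S_n}\{L_k\}$ converges to $KY$. Attach clocks to the rescaled jumps. The bound on mean counts implies that the pairs converge on bounded ranges of $\ln t$. Uniformly in $n$, it also gives two estimates. The mass with clocks above $b$ has mean $O(1/b)$. The number of jumps below $c$ with clocks below $1/b$ has mean $O(c/b)$.

Consequently, outside an event of small probability, the residual masses in $[1/c,c]$ come from pairs with $1/b\le t\le b$. Up to a small error they are continuous functions of these pairs. Let $n\to\infty$, then $b\to\infty$. ∎

### 3.5. The Tail σ-Field of the Spacings.

The second main result needs no scale invariance of the start. The plan of the proof, to show that tail events depend only on the past, is that of Rokhlin and Sinai (1961).

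**Proposition 3.9.** Let $\alpha>0$. Under $\Pi_\alpha$, the $\sigma$-field $\bigcap_m\sigma(\Delta^mX)$ is trivial. Consequently, if the law of $X$ is absolutely continuous with respect to $\Pi_\alpha$, then:

(i) the law of $\Delta^mX$ converges to $\Pi_\alpha$ in total variation;

(ii) $P[K^mX\in B]\to\Pi_\alpha(B)$ for every measurable $B$. ∎

**Proof:** Let $\xi\sim Q_\alpha$, and put $\xi^m=T^m\xi=(x^m,t^m)$ for $m\in\mathbb Z$. We have $t^{m+1}=\Delta t^m$ and $x^m=\Delta x^{m+1}$. So $\sigma(t^m)$ decreases and $\sigma(x^m)$ increases. The $\sigma$-field $\mathcal T=\bigcap_m\sigma(t^m)$ is preserved by $T$ and by dilations. Fix $B\in\mathcal T$.

We first show that $P[B|x^m]$ does not depend on $m$. Since $\mathcal T\subset\sigma(t^1)$, and $x^1$ is a set of clocks for $t^1$, Proposition 3.4 gives $h(x^1|\mathcal T)<\infty$. Since $T$ preserves $\mathcal T$, we have $h(\Delta x^1|\mathcal T)=h(x^1|\mathcal T)$. By Corollary 3.3 (ii), $x^1$ is independent of $\mathcal T$ given $x^0$. Shifting by $T^m$, we get

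$$P[B|x^{m+1}]=P[B|x^m]\qquad\forall m. \tag{3.11}$$

We next show that the $x^m$ generate $\sigma(\xi)$. Let $z^0$ be a copy of $x^0$, conditionally independent of it given $t^0$, and let it evolve with the same clocks. By Proposition 3.5, every limit point of the triples satisfies $z_k=Rx_k$. Both $(x,t)$ and $(z,t)$ have law $Q_\alpha$, so the law of large numbers for the marks gives $R=1$.

For a bounded continuous function $f$ of the pairs, it follows that

$$E\big[\operatorname{Var}\{f(\xi^0)|t^{-m}\}\big]=E\big[\operatorname{Var}\{f(\xi^m)|t^0\}\big]=\tfrac12E\big[\{f(x^m,t^m)-f(z^m,t^m)\}^2\big]\to0.$$

So the $t^{-m}$ generate $\sigma(\xi)$. Since $T^{-1}=STS$ and $S$ preserves $Q_\alpha$, the $x^m$ do so as well. By (3.11) and martingale convergence,

$$1_B=f_1(x^0)=f_2(t^0)\quad\text{a.s.}$$

for some measurable $f_1,f_2$.

Now apply $\mathcal C$ repeatedly to $x^0$, with new variables each time. Each consecutive couple has the law of $(x^0,t^0)$, so $f_1(x^0)=f_1(\mathcal C^{2n}x^0)$ a.s. These two configurations are the projections of one Poisson process. For two fixed compact windows, the mean number of its points contributing to both tends to $0$. So their restrictions are asymptotically independent in total variation. Approximating $f_1$ by functions of a compact window gives $P[B]=P[B]^2$.

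Finally, let $X$ have density $p$. The density of $\Delta^mX$, evaluated at $t^m$, is $E[p(t^0)|t^m]$. It tends to $1$ in $L_1$, which is (i). For a measurable set $B$ of configurations,

$$P[K^mX\in B]=E\big[p(x^{-m})\,P[x^0\in B|x^{-m}]\big].$$

The conditional probability tends to $\Pi_\alpha(B)$ by the tail triviality just proved. The variables $p(x^{-m})$ are identically distributed, and (ii) follows. ∎

## 4. Evolution of the Parameter.

We now let the parameter depend slowly on the size of the jumps. For a configuration with increasing logarithms $u_k$, the spacings have logarithms $u_k-s_k$, where

$$s_k=-\ln(1-e^{u_{k-1}-u_k}).$$

Under $\Pi_b$, the variable $e^{-s_k}$ at a typical point is a stick-breaking factor $U\sim B(1,b)$. The mean displacement per unit of logarithmic length is therefore

$$j(b)=b\,E[-\ln U]=b\{\psi(1+b)+\gamma\}=\sum_{n\ge1}\frac{b^2}{n(n+b)}. \tag{4.1}$$

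Since $j''(b)=\sum_n2n(n+b)^{-3}$ lies in $[0,2/b]$, for $a>0$ and $b\ge0$ we have

$$0\le j(b)-j(a)-j'(a)(b-a)\le2\{b\ln(b/a)-b+a\}. \tag{4.2}$$

We first control large displacements.

**Proposition 4.1.** Let $\{u_k\}$ have relative entropy $H$ with respect to a Poisson process on $\mathbb R$ whose intensity is at most $\beta$. For every nondecreasing function $M(\cdot)\ge1$ and every real $v$,

$$E\sum_{u_k\ge v}\{s_k-M(u_k)\}^+\le2H+8\beta\,E\sum_{u_k\ge v-1}e^{-M(u_k)}. \tag{4.3}$$

∎

**Proof:** Let $f(u)$ be the term that a point at $u$ would contribute to the left side. It depends only on $u$ and the preceding point, so it is predictable. It vanishes unless that point is within distance $1$. If $\lambda$ is the reference intensity, the variable

$$\exp\Big\{\tfrac12\sum_k f(u_k)-\int(e^{f/2}-1)\,\lambda\,du\Big\},$$

taken over a bounded interval, has mean at most $1$ under the reference law.

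Substitute $y=1-e^{u_k-u}$. The part of the integral between $u_k$ and the next point is then at most

$$2\beta\int_0^{e^{-M(u_k)}}\big(e^{-M(u_k)}/y\big)^{1/2}dy=4\beta e^{-M(u_k)}.$$

Apply (3.4) and let the interval increase. ∎

Put $\sigma=+1$ when $K$ is iterated and $\sigma=-1$ when $\Delta$ is iterated. Let $a(\tau,v)>0$ be a $C^2$ function on $[0,\tau_0]\times\mathbb R$, equal to a constant $\alpha$ for $|v|\ge V$, which solves

$$\partial_\tau a+\sigma\,\partial_vj(a)=0. \tag{4.4}$$

By the method of characteristics, every smooth positive initial profile equal to $\alpha$ outside a compact set gives such a solution for some $\tau_0>0$. Let $\Pi^\varepsilon_\tau$ be the Poisson law of intensity $a(\tau,\varepsilon\ln x)\,dx/x$.

This is the third main result.

**Proposition 4.2.** Let $X^0$ depend on $\varepsilon$, with $\varepsilon D(X^0\|\Pi_0^\varepsilon)\to0$ as $\varepsilon\to0$. Let $X^m=K^mX^0$ if $\sigma=+1$, and $X^m=\Delta^mX^0$ if $\sigma=-1$. Then

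$$\varepsilon\,D\big(X^{\lfloor\tau/\varepsilon\rfloor}\,\big\|\,\Pi_\tau^\varepsilon\big)\to0\qquad\forall\,\tau\in[0,\tau_0]. \tag{4.5}$$

∎

The proof follows the relative entropy method of Yau (1991). That method needs a classification of the stationary states of finite entropy, which Olla, Varadhan and Yau (1993) obtained for Hamiltonian systems by adding noise. Here Corollary 3.7 supplies it, so that for $\Delta$ the dynamics is purely deterministic.

**Proof:** We work along an arbitrary sequence $\varepsilon\to0$. Constants $C$ do not depend on $\varepsilon$ or on the truncation level $M$ used below. Put

$$\varphi=\ln(a/\alpha),\qquad H_m=D(X^m\|\Pi^\varepsilon_{\varepsilon m}),\qquad \Phi_m=E\sum_{x\in X^m}\varphi(\varepsilon m,\varepsilon\ln x).$$

The Poisson likelihood ratio gives

$$H_m=D(X^m\|\Pi_\alpha)-\Phi_m+\varepsilon^{-1}\int\{a(\varepsilon m,v)-\alpha\}\,dv.$$

The integral is constant in $m$ by (4.4). The term $D(X^m\|\Pi_\alpha)$ is nonincreasing, because both operations preserve $\Pi_\alpha$. It is $O(1/\varepsilon)$ at $m=0$, by (3.4) applied to $\Phi_0$. Another use of (3.4) then gives, for $0\le g\le1$,

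$$E\sum_{x\in X^m}g(\ln x)\le C/\varepsilon+2\alpha\int g. \tag{4.6}$$

Hence $H_m=O(1/\varepsilon)$ uniformly in $m$, and

$$H_n\le H_0-(\Phi_n-\Phi_0). \tag{4.7}$$

Let $\bar h(\tau)=\limsup\varepsilon H_{\lfloor\tau/\varepsilon\rfloor}$. This is a bounded function. Fix $\tau_1\in(0,\tau_0]$ and let $n=\lfloor\tau_1/\varepsilon\rfloor$.

*The increments of $\Phi$.* Of $X^m$ and $X^{m+1}$, one consists of the spacings of the other. Call that other one $Z^m$, and define $u_k$ and $s_k$ from it.

For $M\ge1$, apply Proposition 4.1 with $M(u)=\max(M,u-V/\varepsilon)$. With (4.6), it gives

$$E\sum_{u_k\ge-V/\varepsilon}\{s_k-M(u_k)\}^+\le2(H_m+H_{m+1})+Ce^{-M}(1/\varepsilon+M). \tag{4.8}$$

The sum on the left bounds the total length of the intervals $[u_k-s_k,u_k-M]$ inside $[-V/\varepsilon,V/\varepsilon]$. So replacing $s_k$ by $s_k\wedge M$ changes $\Phi_{m+1}-\Phi_m$ by at most $C\varepsilon$ times (4.8).

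After this replacement we use Taylor's formula and the identity $\partial_\tau\varphi=-\sigma j'(a)\partial_v\varphi$. By (4.6), the error is $O(\varepsilon)$ per step for fixed $M$. Summing over $m<n$ in (4.7), we obtain

$$\varepsilon H_n\le-\sigma J_\varepsilon+C\varepsilon\sum_{m\le n}\varepsilon H_m+Ce^{-M}+o(1), \tag{4.9}$$

where

$$J_\varepsilon=\varepsilon^2\sum_{m<n}E\sum_k\partial_v\varphi(\varepsilon m,\varepsilon u_k)\,\big\{s_k\wedge M-j'(a(\varepsilon m,\varepsilon u_k))\big\}.$$

*The local limit.* Let $(\tau,v)$ be independent of the process and uniform on $[0,\varepsilon n)\times[-V,V]$. Put

$$\Xi_\varepsilon=e^{-v/\varepsilon}Z^{\lfloor\tau/\varepsilon\rfloor}.$$

Pass to a subsequence along which $\varepsilon H_n\to\bar h(\tau_1)$ and $(\tau,v,\Xi_\varepsilon)$ converges in distribution to $(\tau,v,\Xi)$. Such a subsequence exists by (4.6), and it does not depend on $M$. Write $\mathcal B=[0,\tau_1]\times[-V,V]$.

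Shifting $v$ by $O(\varepsilon)$ changes the joint law by $o(1)$. So $\Xi$ is invariant given $(\tau,v)$.

By superadditivity, the relative entropies of $Z^m$ on windows of length $\ell$, integrated over their position, total at most $\ell$ times its whole relative entropy. Lower semicontinuity, followed by $\ell\to\infty$ and Fatou's lemma, gives

$$\int_{\mathcal B}h_{a(\tau,v)}(\Xi)\,d\tau\,dv\le\int_0^{\tau_1}\bar h(\tau)\,d\tau. \tag{4.10}$$

Here the integrand refers to the conditional law of $\Xi$ given $(\tau,v)$. The same window bound makes the counts of $\Xi_\varepsilon$ in compact sets uniformly integrable.

Apply (4.8) with $M=1$ and with $V+1$ in place of $V$. It shows that the mean number of spacings of $\Xi_\varepsilon$ in a given compact set having $s_k>M'$ is $O(1/M')$, uniformly in small $\varepsilon$. The other spacings depend continuously on the configuration. Hence $(\tau,v,\Delta\Xi_\varepsilon)$ converges to $(\tau,v,\Delta\Xi)$.

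But $\Delta Z^m=Z^{m-\sigma}$, and shifting $\tau$ by $\varepsilon$ changes the joint law by $o(1)$. So $\Delta\Xi\sim\Xi$ given $(\tau,v)$. By (4.10) and Corollary 3.7 (ii), the conditional law of $\Xi$ is $\Pi_A$ for almost every $(\tau,v)$, where the law of $A$ depends on $(\tau,v)$. By (c), inequality (4.10) becomes

$$\int_{\mathcal B}E\big[A\ln(A/a)-A+a\big]\,d\tau\,dv\le\int_0^{\tau_1}\bar h. \tag{4.11}$$

*Conclusion.* The variable $s_k\wedge M$ is bounded, and it is uniformly small when the preceding point is far away. By uniform integrability of the counts,

$$J_\varepsilon\to\int_{\mathcal B}\partial_v\varphi\;E\big[j_M(A)-j'(a)A\big]\,d\tau\,dv,$$

where $j_M(b)=b\,E[(-\ln U)\wedge M]$ with $U\sim B(1,b)$. As $M\to\infty$, $j_M$ increases to $j$, and $j(A)$ is integrable by (4.2) and (4.11).

Moreover,

$$\int\partial_v\varphi\,\{aj'(a)-j(a)\}\,dv=0,$$

because the integrand is the derivative in $v$ of a function of $a$, and $a=\alpha$ at both ends. So the limit of $J_\varepsilon$, as $\varepsilon\to0$ and then $M\to\infty$, equals

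$$\int_{\mathcal B}\partial_v\varphi\;E\big[j(A)-j(a)-j'(a)(A-a)\big]\,d\tau\,dv.$$

By (4.2) and (4.11), its absolute value is at most $C\int_0^{\tau_1}\bar h$. Now (4.9) gives

$$\bar h(\tau_1)\le C\int_0^{\tau_1}\bar h,$$

and Gronwall's inequality yields $\bar h=0$. Finally, by (4.6), replacing $\varepsilon\lfloor\tau/\varepsilon\rfloor$ by $\tau$ in the reference law changes the relative entropy by $O(1)$. This proves (4.5). ∎

By superadditivity and Pinsker's inequality, (4.5) has the following meaning. After $\tau/\varepsilon$ steps, for most $v$ in any bounded range, the jumps of size about $e^{v/\varepsilon}$ are close in total variation to the rescaled small jumps of a Dirichlet process of total mass $a(\tau,v)$.
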